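# Stochastic Linear Programs with Many Stages Are EXP-Complete to Solve Exactly and PSPACE-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational complexity of multistage stochastic linear programs with bounded continuous variables, complete recourse, and independent fair coins that enter only the right-hand sides. When the number of stages $T$ is part of the input, deciding whether the optimal value is zero is EXP-complete. This holds with 48 state variables and one coin per stage, and it gives an unconditional $2^{\Omega(T)}$ lower bound on deterministic running time. When the state dimension may also grow, approximation is PSPACE-complete, even for integer data written in unary and an optimal value known to be 0 or 1. For fixed $T\ge2$, finding a first-stage decision to an accuracy given in binary is complete for $\mathrm P^{\mathsf C_{T-1}}$, where $\mathsf C_k$ is the $k$th level of the counting hierarchy. Finally, sampling solves our unary instances of size $N$ to constant accuracy in time $N^{O(T)}$, and the exponent must grow linearly in $T$ under the randomized Exponential Time Hypothesis.

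**Key Words:** Stochastic Programming, Multistage Problems, Computational Complexity, Counting Hierarchy, Interactive Proofs

## 1 Introduction

This paper is concerned with the $T$-stage stochastic linear program (SLP):

$$
\begin{array}{ll}
\min & E\left[\sum_{t=1}^T c_t^{\top}x_t\right]\\[2pt]
\text{s.t.} & A_tx_t\ \ge\ b_t+B_tx_{t-1}+\Gamma_t\xi_t,\quad 0\le x_t\le U_t,\quad t=1,\dots,T.
\end{array}
$$

The terms in $x_0$ and $\xi_1$ are absent. The vectors $\xi_2,\dots,\xi_T$ are independent, and the decision $x_t$ may depend on $\xi_2,\dots,\xi_t$. Costs and matrices are deterministic, all variables are continuous, and decisions do not influence the distributions. This is the setting of stochastic dual dynamic programming.

The program has a short description but an exponentially large scenario tree. We ask how much computation it requires, and how the answer depends on the number of stages and on the accuracy.

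### 1.1 Background Review

Our starting point is Mehrotra [17], who combines Vaidya's volumetric center method [29] with sampled subgradients. His algorithm solves a two-stage convex program in polynomially many sequential rounds, each of which is an average over scenarios. The sample size depends on a bound $\nu$ on the subgradients and may be exponential. With one processor per sample, the time is polynomial. He identifies $\nu$ as the main measure of difficulty.

This leaves three questions. What is the exact computational power of such a sequence of averages, and is all of it needed? Does polynomial parallel time extend to many stages? Does a small $\nu$ still make the problem easy?

For two stages, Dyer and Stougie [5] established #P-hardness. Hanasusanto, Kuhn and Wiesemann [9] corrected the argument for uniform distributions and extended it to high-accuracy approximation. Buchheim [3] recently proved strong #P-hardness, as well as hardness with a small second stage. At moderate accuracy, two-stage problems with bounded parameters are tractable by sampling [23].

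Less is known for many stages. Dyer and Stougie [5] proved PSPACE-hardness when later distributions depend on earlier decisions, and left the standard decision-independent model open. The hardness results for games against nature [18, 4] use discrete decisions. Shapiro and Nemirovski [23, 22] obtained sample sizes exponential in $T$ for conditional sampling, and argued that multistage problems are intractable even at moderate accuracy. Their estimates concern one method. Likewise, the lower bounds of Zhang and Sun [31] concern a class of cutting plane methods.

On the positive side, there are approximation schemes for certain problems with a fixed number of stages [26]. Dual dynamic programming methods have iteration bounds polynomial in the horizon [13, 14]. Forcier, Gaubert and Leclère [6] solve SLP exactly in polynomial time when both the horizon and the dimensions are fixed.

### 1.2 Contributions of this paper

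We work under Assumptions A0–A2 of Section 2.2: coins on the right-hand side, bounded variables, and complete recourse. The results are as follows.

| | Constant accuracy, small hinge programs of size $N$ | Accuracy given in binary | Exact |
|---|---|---|---|
| $T$ in the input | PSPACE-complete (Theorem 8) | PSPACE-complete (Theorem 8) | EXP-complete (Theorem 6) |
| $T\ge2$ fixed | Time $N^{\Theta(T)}$ under randomized ETH (Theorem 9) | $\mathrm P^{\mathsf C_{T-1}}$-complete (Theorem 11) | $\mathrm P^{\mathsf C_{T-1}}$-hard |

Small hinge programs, defined in Section 2.1, are SLPs with unary integer data and $\nu\le N$. ETH is the Exponential Time Hypothesis.

The exact result holds in fixed dimension, while the other hardness results let the dimension grow. Theorem 6 thus shows that the horizon cannot be freed in the result of [6], with no unproved complexity assumption. Theorem 8 answers the question left open in [5], and shows that a small $\nu$ does not help when there are many stages. Theorem 9 gives a conditional lower bound of the kind anticipated in [23], valid for every algorithm. Theorem 11 shows that each additional stage adds exactly one level of counting.

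The proofs use several existing ideas.

- Section 3 uses the midpoint recursion of Savitch [19] and Stockmeyer and Meyer [25], and the stack encoding of Siegelmann and Sontag [24]. Its first lemma is a fixed-dimensional version of a step in Balaji et al. [2], who proved that value iteration with a binary horizon is EXP-complete.
- Section 4 uses the interactive proofs of Lund et al. [16], Shamir [21] and Shen [30].
- Section 5 is related to Toda's characterization of $\mathrm P^{\#\mathrm P}$ by medians [27], and to the rational proofs of Azar and Micali [1].

The new difficulty in each case is convexity. A linear program cannot be made to choose between discrete alternatives, so each construction must remain correct when the decisions are fractional.

### 1.3 Organization of this paper

Section 2 defines the instances and proves the upper bounds for approximation. Section 3 treats exact solution. Section 4 treats constant accuracy, first with unrestricted $T$ and then with fixed $T$. Section 5 treats high accuracy with fixed $T$. The last three are independent of one another.

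### 1.4 Notation

We write $(a)_+=\max\{a,0\}$. Lipschitz constants refer to the maximum norm. A *coin* is a uniformly distributed bit.

$F(x_1)$ is the least expected total cost given the first-stage decision $x_1$. A feasible $x_1$ is *$\varepsilon$-optimal* if $F(x_1)\le\min F+\varepsilon$.

The counting hierarchy is defined by $\mathsf C_0=\mathrm P$ and $\mathsf C_{k+1}=\mathrm{PP}^{\mathsf C_k}$. FP denotes the polynomial-time computable functions.

Finding a first-stage decision is *hard* for a class if every language in the class has a polynomial-time reduction of the following kind. The reduction produces one instance with a distinguished first-stage variable $u$, and every valid answer has $u>1/2$ exactly when the input belongs to the language. The task is *complete* if it can also be carried out with the resources of the class.

## 2 Multistage Stochastic Programs

### 2.1 Problem Definition

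Our lower bounds use a special case of SLP, and our upper bounds hold for a more general problem.

A **hinge program** has variables in $[0,1]$ and independent coins. Each variable is assigned to a stage, and each coin to a stage $t\ge2$. A variable may depend on the coins of its own and earlier stages. The objective is the expectation of a sum of *hinges*
$$(a^{\top}x+b^{\top}\xi+c)_+$$
with rational data. The program is **small of size $N$** if its data are integers, the sum of their absolute values is at most $N$, and the numbers of stages, variables, coins and hinges are at most $N$.

A **stochastic convex program** (SCP) has variables and coins of the same kind, and objective $E[c(x,\xi)]$. The function $c(\cdot,\xi)$ is convex and $\Lambda$-Lipschitz on the whole space, with $\Lambda$ given in binary. It can be evaluated to within $\delta$ in time polynomial in the encoding lengths of the instance, the argument and $\delta$. Hinge programs are SCPs.

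### 2.2 Technical Assumptions

We make the following assumptions on SLP.

**A0.** The entries of $\xi_2,\dots,\xi_T$ are independent coins.

**A1.** The data of all stages, including the finite bounds $U_t$, are rational and are listed explicitly.

**A2.** Recourse is complete: the stage $t$ constraints have a solution for every $0\le x_{t-1}\le U_{t-1}$ and every value of $\xi_t$.

### 2.3 Properties of the Recourse Function

**Lemma 1.**

*(i) A hinge program can be written in polynomial time as an SLP that satisfies A0–A2 and has the same stages and optimal decisions.*

*(ii) For a small hinge program of size $N$, the cost lies in $[0,N]$, and every recourse function is $N$-Lipschitz in the state.*

*(iii) Let $g$ be affine in $(x,\xi)$, with $g\le G$ on the unit cube and $G\ge0$. Let $\mathcal E$ be the event that certain coins take prescribed values. Then $\mathbf 1_{\mathcal E}\,(g)_+$ is a hinge.*

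**Proof.** For (i), each stage copies the earlier variables and coins by equality constraints. The last stage has one sufficiently generously bounded slack variable, of cost one, for each hinge. If every hinge involves only $(x_{t-1},x_t,\xi_t)$ for some $t$, its slack can be placed in stage $t$ and no copying is needed.

For (ii), the total cost is $N$-Lipschitz in $(x,\xi)$. Minimizing and averaging preserve this property.

For (iii), let $D$ be the number of specified coins that differ from their prescribed values. Then $D$ is affine in $\xi$, and $\mathbf 1_{\mathcal E}(g)_+=(g-GD)_+$. □

**Lemma 2.** *An SLP satisfying A0–A2 can be converted in polynomial time into an SCP with the same stages and optimal value. An $\varepsilon$-optimal first-stage decision of the SCP yields one of the SLP in polynomial time.*

**Proof.** Rescale the boxes to unit cubes. Let $\operatorname{viol}_t$ be the sum of the violations of the stage $t$ inequalities. By Hoffman's bound [11, 20], there is an integer $H$ of polynomial length, independent of the right-hand sides, such that each point of the cube is within $H\operatorname{viol}_t$ of the stage $t$ feasible set. This set is nonempty by A2.

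Let $\|B\|$ be the sum of the absolute entries of $B$. Set
$$M_T=H\|c_T\|_1,\qquad M_t=H\big(\|c_t\|_1+M_{t+1}\|B_{t+1}\|\big),$$
and use the cost $\sum_t(c_t^{\top}x_t+M_t\operatorname{viol}_t)$. All $M_t$ have polynomial length.

The cost of later stages depends on $x_t$ only through $\operatorname{viol}_{t+1}$. Apart from its own penalty, the stage $t$ objective is therefore $(M_t/H)$-Lipschitz. Moving $x_t$ to a nearest feasible point does not increase the penalized objective. Backward induction shows that the two programs have the same recourse functions on the cubes. The first-stage repair is a linear program. □

The following upper bounds come from standard arguments. Part (ii) is the nested form of the cutting plane scheme in [17], and part (iii) is the argument of [23, 22].

**Proposition 3.** *Let $\varepsilon>0$ be given in binary.*

*(i) For an SCP, an $\varepsilon$-optimal first-stage decision and the optimal value to within $\varepsilon$ can be computed in polynomial space.*

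*(ii) For fixed $T$, they can be computed in $\mathrm{FP}^{\mathsf C_{T-1}}$.*

*(iii) For a small hinge program of size $N$ and $\varepsilon=1/3$, they can be computed with probability at least $2/3$ in time $N^{O(T)}$.*

**Proof.** Put $Q_T=c$, and define
$$V_t=\min_{x_t}Q_t,\qquad Q_{t-1}=E_{\xi_t}[V_t].$$
These are functions of the preceding decisions and coins. They are convex and $\Lambda$-Lipschitz in the decisions.

(i) Rounding a policy to a grid of mesh at most $\varepsilon/(4\Lambda)$ changes its cost by at most $\varepsilon/4$. Evaluate $c$ to dyadic accuracy $\varepsilon/4$, and carry out the recursion on this grid depth first. The depth and all numbers involved have polynomial size.

(ii) A convex function given by an approximate value oracle can be approximately minimized over a cube in deterministic oracle-polynomial time [8, Theorem 4.3.13]. So if $Q_t$ can be approximated in $\mathrm{FP}^{\mathsf C_j}$, then so can $V_t$ and a minimizer.

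Round the approximation of $V_t$ to a dyadic grid. Its sum over all values of $\xi_t$ is, after scaling, a difference of two $\#\mathrm P^{\mathsf C_j}$ functions. Hence $Q_{t-1}$ can be approximated in $\mathrm{FP}^{\mathsf C_{j+1}}$. Start with $t=T$ and $j=0$, and apply this step $T-1$ times.

(iii) Each $V_t$ has values in $[0,N]$ and is $N$-Lipschitz on a cube of dimension at most $2N$. Apply Hoeffding's inequality on a grid. With probability at least $2/3$, $N^{O(1)}$ samples of each $\xi_t$ estimate $E_{\xi_t}[V_t]$ uniformly to within $1/(6T)$, for all $t$. The errors add over the stages, so the sampled first-stage objective is uniformly within $1/6$ of $F$. The sampled program is a linear program of size $N^{O(T)}$. □

## 3 Exact Solution with Many Stages

The construction has three steps. We express a computation as the iteration of a monotone convex map. We then certify the result of $H$ iterations by a path of length $H$ in a fixed polytope. Finally, we check such a path with $\log_2H+1$ stages.

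### 3.1 Simulating a Machine

Fix a deterministic machine $\mathcal M$ with two binary stacks. Such machines simulate Turing machines with polynomial overhead. The input is initially on the first stack, and a halting configuration is left unchanged by further steps.

**Lemma 4.** *There are finite nonempty sets $L_1,\dots,L_8\subset\mathbb Q_+^8$ and vectors $g_0,g_1\in\mathbb Q_+^8$, all these vectors having coordinate sum at most one, with the following property. Define*
$$\Psi(v)_c=\max_{\ell\in L_c}\ell^{\top}v,\qquad c=1,\dots,8 .$$
*From an input $w$ one can compute in polynomial time a vector $v^0\in[0,1]^8$ with $O(|w|)$ bits. If $\mathcal M$ halts on $w$ within $H$ steps, then*
$$(g_1-g_0)^{\top}\Psi^H(v^0)$$
*is positive when $\mathcal M$ accepts and negative when it rejects.*

**Proof.** Label the control states by distinct rationals $\sigma\in[0,1]$, with 1 for acceptance and 0 for rejection. Encode a stack $b_1\dots b_m$, whose top is $b_1$, by
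$$s=\sum_{i=1}^m(2b_i+1)4^{-i}.$$
Then $s$ lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$ according as the stack is empty, has top 0, or has top 1. Pushing or popping a known bit is an affine operation on $s$.

A configuration $z=(\sigma,s_1,s_2)$ therefore lies in one of finitely many disjoint compact boxes $\beta$. On the configurations in $\beta$, one step of $\mathcal M$ is a rational affine map $\Phi_\beta$ with nonnegative values. For a sufficiently large integer $K$, the map with coordinates
$$\Phi_c(z)=\sum_\beta\big(\Phi_{\beta,c}(z)-K\operatorname{dist}_1(z,\beta)\big)_+$$
performs one step on every configuration, because only the box containing $z$ contributes. The $\ell_1$ distance to a box is itself a sum of hinges.

Multiply all constant terms by a new coordinate $z_0$, and put $\Phi_0(z)=z_0$. We obtain a positively homogeneous map $\Phi:\mathbb R^4\to\mathbb R^4$ that simulates $\mathcal M$ when $z_0=1$. It is built from the coordinates by rational linear combinations and the operation $(\cdot)_+$.

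Write $v=(v^+,v^-)\in\mathbb R^8$ and $z=v^+-v^-$. Let $\mathcal P$ be the class of maxima of finitely many linear forms in $v$ with nonnegative rational coefficients. It is closed under sums, maxima and nonnegative rational multiples. Differences of members of $\mathcal P$ are closed under rational linear combinations, and also under positive parts, since
$$(P-Q)_+=\max\{P,Q\}-Q.$$
Hence there is a map $\tilde\Psi=(\tilde\Psi^+,\tilde\Psi^-)$, with all eight coordinates in $\mathcal P$, such that
$$\tilde\Psi^+(v)-\tilde\Psi^-(v)=\Phi(v^+-v^-).$$

Let $\Psi=\tilde\Psi/K'$, where $K'$ bounds the coefficient sums of all the forms that occur. Let $v^0=(z^0,0)$, where $z^0$ is the initial configuration with $z_0=1$. By homogeneity, the two halves of $\Psi^H(v^0)$ differ by $(K')^{-H}\Phi^H(z^0)$. Finally, define
$$g_1^{\top}v=\tfrac13(2v^+_\sigma+v^-_0),\qquad g_0^{\top}v=\tfrac13(2v^-_\sigma+v^+_0).$$
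The quantity in the lemma equals $(K')^{-H}(2\sigma-1)/3$, where $\sigma$ is the halting state. □

### 3.2 Certifying the Outcome by Linear Inequalities

Upper bounds on the iterates of $\Psi$ are given by linear inequalities. For lower bounds we use dual multipliers that run backward in time.

Let $\Pi\subset[0,1]^{16}\times[0,1]^{16}$ consist of the pairs $((v,\lambda),(v',\lambda'))$ with
$$v'\ge\Psi(v),\qquad \lambda\in\sum_{c=1}^8\lambda'_c\operatorname{conv}(L_c).$$
The second condition says that $\lambda=\sum_{c,\ell}\mu_{c\ell}\,\ell$ for some $\mu\ge0$ with $\sum_{\ell\in L_c}\mu_{c\ell}=\lambda'_c$. Thus $\Pi$ is a rational polytope. It depends only on $\mathcal M$, and we fix a list of inequalities that describes it.

**Lemma 5.** *Suppose $\mathcal M$ halts on $w$ within $H$ steps. Consider the following system in $u\in[0,1]$ and $P_i=(v_i,\lambda_i)$, $i=0,\dots,H$:*
$$(P_i,P_{i+1})\in\Pi,\qquad 0\le i<H, \tag{1}$$
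$$v_0=v^0,\qquad \lambda_H=ug_1+(1-u)g_0,\qquad \lambda_0^{\top}v^0\ge g_j^{\top}v_H\quad(j=0,1). \tag{2}$$
*The system is linear and has a solution. Every solution has $u=1$ if $\mathcal M$ accepts, and $u=0$ if it rejects.*

**Proof.** Linearity holds because $v^0$ is a constant. Put $\bar v_i=\Psi^i(v^0)$. In any solution, monotonicity of $\Psi$ gives $v_i\ge\bar v_i$. The definition of $\Pi$ also gives
$$\lambda_i^{\top}\bar v_i\le\lambda_{i+1}^{\top}\Psi(\bar v_i)=\lambda_{i+1}^{\top}\bar v_{i+1}.$$
Therefore
$$\max_j g_j^{\top}\bar v_H\ \le\ \lambda_0^{\top}v^0\ \le\ u\,g_1^{\top}\bar v_H+(1-u)\,g_0^{\top}\bar v_H. \tag{3}$$
By Lemma 4 the two numbers $g_j^{\top}\bar v_H$ are different, so (3) forces the stated value of $u$.

Conversely, take that value of $u$ and let $v_i=\bar v_i$. Define $\lambda_i=\sum_c\lambda_{i+1,c}\,\ell_{i,c}$ backward from $\lambda_H$, where $\ell_{i,c}\in L_c$ attains the maximum in $\Psi(\bar v_i)_c$. Then (3) holds with equality. All the vectors lie in the unit cube, because every coefficient sum is at most one. □

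### 3.3 Checking an Exponentially Long Path

**Theorem 6.** *Deciding whether the optimal value of an SLP satisfying A0–A2 is at most a given rational is in EXP. There is a family of such programs with the following properties:*

- *Each stage $t\ge2$ has one coin.*
- *At most 48 variables of each stage enter the next one.*
- *The intermediate stages have identical fixed data, and the last stage has fixed data.*
- *The first stage has a fixed number of variables and constraints, and $O(T)$ bits of data.*

*On this family, each of the following problems is EXP-complete.*

*(a) Decide whether the optimal value is zero.*

*(b) Given that a first-stage variable $u$ has the same value, 0 or 1, in all optimal solutions, find that value.*

*Moreover, for some $\delta>0$, no deterministic algorithm solves either problem on this family in time $O(2^{\delta T})$.*

**Proof.** The deterministic equivalent is a linear program of exponential size. This gives membership in EXP for all the problems in the statement.

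Choose $\mathcal M$ to decide, in at most $2^{\kappa|w|}$ steps for a constant integer $\kappa$, a language that is EXP-complete and is not decidable in time $O(2^{|w|})$. The marked union of a padded EXP-complete language and a language from the time hierarchy theorem [10] has both properties. Put $T=\kappa|w|+1$ and $H=2^{T-1}$.

Stage $t$ has variables $p_t,q_t,m_t\in[0,1]^{16}$. We think of $p_t$ and $q_t$ as the endpoints of a path, and of $m_t$ as its midpoint. The first stage also has the variable $u$. Its cost is the sum of the violations of (2), with $P_0=p_1$ and $P_H=q_1$.

For $t\ge2$, the cost is the sum of the violations of the coordinatewise inequalities
$$
\begin{aligned}
|p_t-p_{t-1}|&\le\xi_t,& |q_t-m_{t-1}|&\le\xi_t,\\
|p_t-m_{t-1}|&\le1-\xi_t,& |q_t-q_{t-1}|&\le1-\xi_t .
\end{aligned}
\tag{4}
$$
The last stage also pays for the violations of the inequalities that describe $(p_T,q_T)\in\Pi$. This is a hinge program that needs no copying, so by Lemma 1 it has the listed properties.

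If $\xi_t=0$, then (4) holds exactly when $(p_t,q_t)=(p_{t-1},m_{t-1})$. If $\xi_t=1$, it holds exactly when $(p_t,q_t)=(m_{t-1},q_{t-1})$.

We claim that, given $(p_t,q_t)$, the remaining cost can be made zero if and only if there is a path of $2^{T-t}$ steps in $\Pi$ from $p_t$ to $q_t$. For $t=T$ this is the definition of the final cost. For $t<T$, the midpoint $m_t$ is chosen before the next coin is seen, and both outcomes must give zero cost. By induction, this is possible exactly when there are paths of $2^{T-t-1}$ steps from $p_t$ to $m_t$ and from $m_t$ to $q_t$. The claim follows.

Zero total cost is therefore equivalent to (1)–(2). By Lemma 5 the optimal value is zero, and in every optimal solution $u$ is the answer of $\mathcal M$. This proves (b).

For (a), add the cost $1-u$. The optimum is attained, so its value is now zero exactly when $\mathcal M$ accepts.

Finally, an algorithm running in time $O(2^{\delta T})$ with $\delta<1/\kappa$ would decide the language of $\mathcal M$ in time $O(2^{|w|})$. □

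**Remark 1 (Continuous Distributions).** The hardness statements also hold when each $\xi_t$ is uniform on $[0,1]$. The stage value functions are nonnegative, continuous and convex in $\xi_t$. Under either distribution, their expectation vanishes exactly when they vanish at both $\xi_t=0$ and $\xi_t=1$. Backward induction shows that the two programs have the same zero-cost first-stage decisions.

**Remark 2 (Feasibility and Precision).** If the penalized inequalities and $u=1$ are imposed as constraints, the same proof shows that feasibility of SLP without A2 is EXP-complete.

The construction relies on very long numbers. For example, using (4) with scalar variables, $p_1=1$ and the final constraint $q_T=p_T/2$ forces $q_1=2^{-2^{T-1}}$. A PSPACE upper bound has been asserted for the closely related quantified linear programs, based on a polynomial bound on the length of their vertices [15]. This example shows that no such length bound holds for our programs.

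## 4 Approximate Solution with Many Stages

The preceding construction gives no useful gap between its two outcomes. To obtain one, we let the decision maker act as the prover in an algebraic interactive proof.

Over a small field, the verifier needs to remember only one field element that depends on the prover's messages. The rest of its memory consists of coins. We can therefore give each possible message its own variable, and fractional decisions amount to mixing messages.

### 4.1 From a Chain of Claims to a Program

Let $S=\{0,\dots,2^k-1\}$, and let $p>2^k$ be prime. Regard $S$ as a subset of $\mathbb F_p$. Let $r_1,\dots,r_R$ be independent uniform elements of $S$, called *challenges*. Each consists of $k$ coins.

A **chain of degree $d\ge1$** is a sequence $G_0,\dots,G_R$ of $\mathbb F_p$-valued functions, where $G_j$ depends only on $r_1,\dots,r_j$, with the following two properties.

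**C1.** For $1\le j\le R$ there is a polynomial $q_j^*\in\mathbb F_p[X]$ of degree at most $d$, depending only on $r_1,\dots,r_{j-1}$, such that
$$G_j=q_j^*(r_j),\qquad G_{j-1}=O_j(q_j^*,r).$$
The map $O_j$ reads its polynomial argument and at most three of $r_1,\dots,r_{j-1}$.

**C2.** $G_R=f_1\cdots f_m$, where each $f_e$ reads at most three challenges.

The maps $O_j$ and $f_e$ must be computable in polynomial time. The functions $G_j$ and $q_j^*$ need not be. A *claim* is a proposed value for the constant $G_0$.

**Lemma 7.** *Suppose we are given $h$ chains of degree $d$ on the same challenges, each with a claim. Suppose their primes are at most $p$, each has at most $m$ factors, and $|S|\ge2Rd$. For every integer $\ell\ge1$, one can construct a small hinge program with $\lceil R/\ell\rceil+1$ stages, whose size and construction time are*
$$\big(h(R+m)p^{\ell+d}\big)^{O(1)}.$$
*The exponent is an absolute constant. The program has a first-stage variable $u$ such that:*

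*(i) if all claims are true, the optimal value is 0 and $F(x_1)\ge1-u$;*

*(ii) if some claim is false, the optimal value is 1 and $F(x_1)\ge1+u$.*

**Proof.** We first treat one chain, with claim $v_0$.

*Extending the chain.* Put $J=R+m$. For $1\le e\le m$, define
$$G_{R+e}=q^*_{R+e}=\prod_{i>e}f_i,\qquad O_{R+e}(q,r)=f_e(r)\,q.$$
A *message* in round $j\le R$ is a polynomial of degree at most $d$. In round $j>R$ it is a constant $q$, and $q(r_j)$ simply means $q$. The identities in C1 now hold for all $j\le J$, and $G_J=1$.

*Variables.* Split the challenges into consecutive blocks of length $\ell$. Block $t$ is revealed in stage $t+1$.

For a round $j$ in block $t$, introduce stage $t$ variables $y_j(\sigma,q)$. Here $q$ ranges over the messages, and $\sigma$ over the possible values of the challenges that precede $r_j$ in its block. Let $Y_j(q)$ denote $y_j(\sigma,q)$ at the realized value of $\sigma$. Under any policy, $Y_j$ is a function of $r_1,\dots,r_{j-1}$.

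For $j>R$, let the $Y_j(q)$ be variables of the last stage.

*Costs.* The mass assigned to the value $v\in\mathbb F_p$ after round $j$ is
$$Z_0(v)=u\,\mathbf 1[v=v_0],\qquad Z_j(v)=\sum_{q:\ q(r_j)=v}Y_j(q).$$
We charge for any mass that is not passed on to a consistent message, and for a wrong final value:
$$D_j=\sum_{v}\Big(Z_{j-1}(v)-\sum_{q:\ O_j(q,r)=v}Y_j(q)\Big)_+\quad(1\le j\le J),\qquad D_{J+1}=\sum_{v\ne1}Z_J(v).$$

Fix the challenges in the blocks that contain rounds $j-1$ and $j$, together with those read by $O_j$. There are at most $2\ell+3$ of them. Once they are fixed, $D_j$ is a sum of at most $p$ hinges with coefficients in $\{0,\pm1\}$, and each hinge is at most $p^{d+1}$. Summing over their possible values and applying Lemma 1(iii) expresses $D=\sum_{j=1}^{J+1}D_j$ as a sum of hinges of the stated size.

*A true claim.* In every round, and for every $\sigma$, put mass $u$ on the corresponding polynomial $q_j^*$ and zero on all others. This is a valid policy, and it has $D=0$.

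*A false claim.* Consider any policy. Let
$$W_j=\sum_{v\ne G_j}Z_j(v)$$
be the mass on wrong values. Then $W_0=u$ and $W_J=D_{J+1}$. Let $\mathcal B_j$ be the set of messages $q$ with $O_j(q,r)\ne G_{j-1}$. The definition of $D_j$ gives
$$\sum_{q\in\mathcal B_j}Y_j(q)\ \ge\ W_{j-1}-D_j.$$
Every $q\in\mathcal B_j$ differs from $q_j^*$.

For $j\le R$, the objects $\mathcal B_j$, $Y_j$ and $q_j^*$ are determined by $r_1,\dots,r_{j-1}$. Two distinct messages agree at $r_j$ with probability at most $d/|S|$. Hence
$$E[W_j]\ge\Big(1-\frac d{|S|}\Big)E[W_{j-1}]-E[D_j].$$
For $j>R$ the messages are constants, so $W_j\ge W_{j-1}-D_j$. Combining these inequalities gives
$$E[D]\ge\Big(1-\frac d{|S|}\Big)^Ru\ge\frac u2 .$$

*The program.* Give each chain its own message variables, and use the same $u$ for all of them. The objective is $1-u$ plus four times the sum of their costs $D$.

If all claims are true, the cost is at least $1-u$, and zero is attained at $u=1$. If some claim is false, the expected cost is at least $1-u+2u=1+u$. The value 1 is attained by setting every variable to zero. □

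### 4.2 An Unrestricted Number of Stages

**Theorem 8.** *For SLPs satisfying A0–A2, finding an $\varepsilon$-optimal first-stage decision, with $\varepsilon$ given in binary, is PSPACE-complete. It remains so for small hinge programs with at most one coin per stage and $\varepsilon=1/3$. On these programs it is also PSPACE-complete to distinguish optimal value 0 from optimal value 1.*

**Proof.** Membership follows from Lemma 2 and Proposition 3.

For hardness, take a quantified Boolean formula with variables $X_1,\dots,X_n$, whose matrix has clauses of length at most three [25]. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable by fresh copies, quantify the copies existentially at the innermost level, and tie them to the original by a cycle of implications.

Represent the literals by $X_i$ and $1-X_i$. Represent the matrix by
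$$P=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\theta\text{ of the clause}}(1-\theta)\Big). \tag{5}$$
This polynomial has degree at most three in each variable.

Following Shen [30], define three operators that act on one variable $X$ of a polynomial $q$:
$$\forall:\ q(0)q(1),\qquad \exists:\ 1-(1-q(0))(1-q(1)),\qquad \mathrm L:\ (1-X)q(0)+Xq(1).$$
Let $\mathrm Q_i$ be the quantifier operator of $X_i$, and let $\mathrm L_i$ be $\mathrm L$ acting on $X_i$. The operator $\mathrm L$ preserves values at Boolean points. Therefore
$$\mathrm Q_1\,\mathrm L_1\ \mathrm Q_2\,\mathrm L_1\mathrm L_2\ \cdots\ \mathrm Q_n\,\mathrm L_1\cdots\mathrm L_n\ P$$
is the truth value of the formula, over any field.

Number the $R=O(n^2)$ operators from the left. Let $P_j$ be the result of applying operators $j+1,\dots,R$ to $P$. The operator $\mathrm L$ increases no degree, and each quantifier is applied to a multilinear polynomial. Thus every $P_j$ has degree at most three in each variable.

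Associate the challenge $r_j$ with the variable on which operator $j$ acts. Let $G_j$ be the value of $P_j$ when each of its variables is set to its most recent challenge among $r_1,\dots,r_j$. Let $q_j^*$ be the same expression with the variable of operator $j$ left free.

Then C1 holds, with $O_j$ given by the formula for operator $j$. For an operator $\mathrm L$, this formula reads one challenge, namely the previous one for the same variable. Property C2 follows from (5).

Choose a power of two $|S|\in[6R,12R)$ and a prime $p\in(|S|,2|S|)$. Apply Lemma 7 with $d=3$, $\ell=1$ and the claim $G_0=1$. The program has polynomial size. If the formula is true, the optimal value is 0 and every $\frac13$-optimal decision has $u\ge2/3$. Otherwise the optimal value is 1 and every such decision has $u\le1/3$.

Finally, the coins of a challenge can be revealed one at a time by inserting stages without decisions. □

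In particular, the optimal value cannot be approximated within any multiplicative factor in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

### 4.3 The Dependence on the Number of Stages

ETH asserts that, for some $s>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{sn})$. Its randomized version makes the same assertion for bounded-error algorithms. By the sparsification lemma [12] and the copying step used above, the assertion remains true, with a smaller $s$, for formulas in which each variable occurs at most three times.

**Theorem 9.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $T\ge2$, no deterministic algorithm distinguishes optimal value 0 from optimal value 1 for small $T$-stage hinge programs of size $N$ in time $O(N^{cT})$. The same holds for finding a $\frac13$-optimal first-stage decision. Under randomized ETH, both statements hold for bounded-error algorithms.*

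**Proof.** Take a formula with $n$ variables, clauses of length at most three, and at most three occurrences of each variable. Put
$$g=\lceil\tfrac12\log_2n\rceil,\qquad R=\lceil n/g\rceil,\qquad d=3g2^g .$$
Split the variables into $R$ groups of size $g$, adding dummy variables if necessary. Identify the assignments to one group with $I=\{0,\dots,2^g-1\}$.

Let $|S|$ be the least power of two that is at least $2Rd$. Then $|S|=O(n^{3/2})$. Take the first $2n$ primes greater than $|S|$. They are all $O(n^2)$.

Over each of these fields, each bit of an element of $I$ is given by a polynomial of degree less than $2^g$. Substituting these polynomials into (5) gives a polynomial $P$ in $R$ variables, of degree at most $d$ in each. Define
$$G_j=\sum_{a\in I^{R-j}}P(r_1,\dots,r_j,a),\qquad O_j(q,r)=\sum_{a\in I}q(a).$$
This is a chain, and $G_0$ is the number of satisfying assignments modulo the prime. That number is at most $2^{2n}$, which is less than the product of the primes. Hence the formula is unsatisfiable exactly when all $2n$ claims $G_0=0$ are true.

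Apply Lemma 7 with $\ell=\lceil R/(T-1)\rceil$, adding empty stages if there are fewer than $T$. The size $N$ and the construction time both have logarithm at most
$$O\big((\ell+d)\log n\big)\le\frac{Cn}{T-1}+O(\sqrt n\log^2n),$$
where $C$ is an absolute constant.

Suppose either task can be solved in time $O(N^{cT})$. We may assume $cT\ge1$, since otherwise the algorithm runs in sublinear time and cannot solve the task. For fixed $T$, satisfiability can then be decided in time $2^{2cCn+o(n)}$, including the construction. This contradicts the hypothesis when $c<s/(2C)$. □

Together with Proposition 3(iii), this determines the exponent for small hinge programs up to a constant factor, under randomized ETH.

## 5 High Accuracy with a Fixed Number of Stages

We now show that the upper bound in Proposition 3(ii) is attained. Put $k=T-1\ge1$.

We use the following characterization, due to Wagner [32] and Torán [28]. For every language in $\mathsf C_k$ there is a polynomial-time predicate $\rho$ such that membership of $w$ is equivalent to
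$$\mathrm{Maj}\,y_1\ \cdots\ \mathrm{Maj}\,y_k\ \ \rho(w,y_1,\dots,y_k).$$
Here each $y_j$ ranges over $\{0,1\}^s$, with $s\ge1$ polynomially bounded, and Maj means "for more than half of the values."

### 5.1 Majorities as Differences of Optimal Costs

Let $\beta$ be a string of parameters, and let $\rho(\beta,y_1,\dots,y_k)$ be computed by a circuit. Introducing a variable for each gate gives a formula $\varphi(\beta,y,z)$ in conjunctive normal form, with $z\in\{0,1\}^g$. It has exactly one satisfying $z$ when $\rho$ is true, and none otherwise.

Put
$$\delta_j=2^{-g-(k-j)s}\quad(0\le j\le k),\qquad \theta_j=\delta_{j+1}/2\quad(0\le j<k).$$
Start with $A_k=1$ and $B_k=\mathbf 1[\varphi\text{ is false}]$. Let $a_j$ and $b_j$ be the averages of $A_{j+1}$ and $B_{j+1}$ over $y_{j+1}$. When $j=k-1$, the average is also taken over $z$. For $1\le j<k$, define
$$A_j=\min\{a_j,\ b_j+\theta_j+\delta_j\},\qquad B_j=\min\{a_j,\ b_j+\theta_j\}. \tag{6}$$
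All of $A_j,B_j,a_j,b_j$ lie in $[0,1]$. Finally, put $\tau=\theta_0+\delta_0/2\le1$.

**Lemma 10.** *If $\mathrm{Maj}\,y_1\cdots\mathrm{Maj}\,y_k\ \rho$ holds at $\beta$, then $a_0-(b_0+\tau)\ge\delta_0/2$. Otherwise $a_0-(b_0+\tau)\le-\delta_0/2$.*

**Proof.** Let $\pi_j$ be the fraction of values of $y_{j+1}$ for which $\mathrm{Maj}\,y_{j+2}\cdots\mathrm{Maj}\,y_k\ \rho$ holds. We show by backward induction that
$$a_j-b_j=\delta_{j+1}\pi_j.$$
For $j=k-1$, this follows from the property of $\varphi$.

Assume it for some $j$. Since $\pi_j$ is a multiple of $2^{-s}$, either $\pi_j\le1/2$ and $a_j-b_j\le\theta_j$, or $\pi_j>1/2$ and $a_j-b_j\ge\theta_j+\delta_j$. For $j\ge1$, equation (6) gives $A_j-B_j=0$ in the first case and $A_j-B_j=\delta_j$ in the second. Averaging over $y_j$ completes the induction step. For $j=0$, the two cases are the assertion of the lemma. □

### 5.2 Adaptive Queries in the First Stage

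**Theorem 11.** *Fix $T\ge2$. For SLPs satisfying A0–A2, finding an $\varepsilon$-optimal first-stage decision, with $\varepsilon$ given in binary, is complete for $\mathrm P^{\mathsf C_{T-1}}$. Hardness holds for hinge programs with rational data. Computing the optimal value to within $\varepsilon$ is equivalent, under polynomial-time Turing reductions, to deciding a complete language for $\mathsf C_{T-1}$.*

**Proof.** The upper bounds are Lemma 2 and Proposition 3(ii).

For hardness, fix a polynomial-time machine with an oracle in $\mathsf C_k$, and fix its input. We may assume that it always asks exactly $n$ queries and that the last answer is its output. Let $\alpha\in\{0,1\}^n$ be the sequence of correct answers. The first-stage variables are $x_1,\dots,x_n$, and we will force them to equal $\alpha$.

For each $i\le n$ and $\beta\in\{0,1\}^{i-1}$, consider the $i$th query that the machine asks after receiving the answers $\beta$. Its correct answer is a nested majority of a circuit $\rho_i(\beta,y)$ of polynomial size. By padding, we may use the same $s$ and $g$ for every $i$. We build one block of the program for each $i$, using the quantities of Section 5.1 for $\rho_i$.

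*Construction of block $i$.* The coins $\beta$ are revealed in stage 2, the coins $y_j$ in stage $j+1$, and the coins $z$ in stage $T$. The variables are:

- $e_1,\dots,e_{i-1}$, $M_1^A$ and $M_1^B$ in stage 2;
- $f_j^{PQ}$ in stage $j+1$, for $1\le j<k$ and $P,Q\in\{A,B\}$;
- $h$ in stage $T$.

Write $M_{j+1}^Q=f_j^{AQ}+f_j^{BQ}$. One can think of $M_j^A$ and $M_j^B$ as masses that are charged $A_j$ and $B_j$ per unit. The cost of the block is the sum of the following three expressions:
$$4\sum_{l<i}\big(e_l-|x_l-\beta_l|\big)_++2\Big(1-x_i-\sum_{l<i}e_l-M_1^A\Big)_++2\Big(x_i-\sum_{l<i}e_l-M_1^B\Big)_++\tau M_1^B, \tag{7}$$
$$\sum_{j=1}^{k-1}\Big[\sum_{P\in\{A,B\}}\big(M_j^P-f_j^{PA}-f_j^{PB}\big)_++(\theta_j+\delta_j)f_j^{AB}+\theta_jf_j^{BB}\Big], \tag{8}$$
$$M_k^A+h+\sum_{\text{clauses of }\varphi}\big(M_k^B-h-\text{number of true literals}\big)_+ . \tag{9}$$
By Lemma 1(iii), each term involving $|x_l-\beta_l|$ is a sum of two hinges, one for each value of $\beta_l$.

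*Value of the block.* Condition on the coins through stage $j+1$ and on the masses $M_j^A,M_j^B$. We claim that the least expected cost of (9) and of the terms of (8) with index at least $j$ is at least
$$M_j^AA_j+M_j^BB_j, \tag{10}$$
with equality when $M_j^A+M_j^B\le1$.

Let $j=k$. If $\varphi$ is false, some clause has no true literal, so (9) is at least $M_k^A+M_k^B$. If $\varphi$ is true, (9) is at least $M_k^A$. When the total mass is at most one, these bounds are attained by $h=M_k^B$ and $h=0$ respectively.

Let $j<k$. The variables $f_j$ are chosen before the next coins. By induction, a unit of mass sent to $A$ costs at least $a_j$ afterward, and a unit sent to $B$ costs at least $b_j$. Including the charges in (8), each unit sent from $P$ costs at least the corresponding minimum $A_j$ or $B_j$ in (6). A unit that is not sent costs 1, which is no smaller. Sending all the mass along the cheaper option attains (10). This proves the claim.

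Now put
$$D=\sum_{l<i}|x_l-\beta_l|,\qquad \mu_A=(1-x_i-D)_+,\qquad \mu_B=(x_i-D)_+ .$$
The first sum in (7) offsets any gain from taking $e_l>|x_l-\beta_l|$. Hence (7) is at least
$$2(\mu_A-M_1^A)_++2(\mu_B-M_1^B)_++\tau M_1^B.$$
Since $A_1\le2$ and $B_1+\tau\le2$, adding (10) for $j=1$ gives at least $\mu_AA_1+\mu_B(B_1+\tau)$. Equality holds for $e_l=|x_l-\beta_l|$ and $M_1^P=\mu_P$, whose total mass is at most one. The least expected cost of block $i$ is therefore
$$F_i(x)=E_\beta\big[\mu_A\,a_0+\mu_B\,(b_0+\tau)\big]. \tag{11}$$

*Forcing the answers.* Suppose $x_l=\alpha_l$ for all $l<i$. Then only $\beta=(\alpha_1,\dots,\alpha_{i-1})$ contributes to (11), because every other $\beta$ has $D\ge1$. Lemma 10 gives
$$F_i(x)-F_i(\alpha)\ge2^{-i}\delta_0|x_i-\alpha_i|.$$
Changing $x_1,\dots,x_{i-1}$ changes (11) by at most three times the $\ell_1$ norm of the change. So for every $x\in[0,1]^n$,
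$$F_i(x)-F_i(\alpha)\ge2^{-n}\delta_0|x_i-\alpha_i|-3\sum_{l<i}|x_l-\alpha_l|.$$

Let $\eta=2^{-n}\delta_0/16$, and give block $i$ the weight $\eta^{i-1}$. The blocks share no variables except $x$, so $F=\sum_i\eta^{i-1}F_i$. Using $\sum_{l\ge1}\eta^l\le2\eta$, we obtain
$$F(x)-F(\alpha)\ge\sum_{i=1}^n\eta^{i-1}(16\eta-6\eta)|x_i-\alpha_i|\ge10\,\eta^n\|x-\alpha\|_1. \tag{12}$$
Take $\varepsilon=\eta^n$, which has polynomial length. Every $\varepsilon$-optimal decision is within $1/10$ of $\alpha$, so $u=x_n$ reveals the output of the machine.

Finally, add the cost $\varepsilon x_n$. By (12) the minimizer is still $\alpha$, and the optimal value increases by exactly $\varepsilon\alpha_n$. Two value computations to accuracy $\varepsilon/5$ therefore determine $\alpha_n$. □

**Corollary 12.** *Fix $T\ge2$ and assume A0–A2. Suppose the optimal values of $(T+1)$-stage programs can be approximated to an accuracy given in binary, in polynomial time with an oracle for the same task on $T$-stage programs. Then the counting hierarchy collapses to $\mathsf C_T$.*

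**Proof.** Theorem 11 gives $\mathsf C_T\subseteq\mathrm P^{\mathsf C_{T-1}}$. Hence $\mathsf C_{T+1}=\mathrm{PP}^{\mathsf C_T}\subseteq\mathrm{PP}^{\mathsf C_{T-1}}=\mathsf C_T$. □

**Remark 3 (Rounds of Averaging).** For $T=2$, Theorem 11 bears on the sequential rounds in [17]. Suppose a polynomial-time method could always find the first-stage decision from one round of exact averages, each taken of a polynomial-time function of the coins with dyadic values. These averages can be packed into a single #P query. Polynomially many adaptive #P queries would then be no more powerful than one for deciding languages, a collapse that is not known to hold.

## 6 Conclusions

Polynomial time with exponentially many processors corresponds to PSPACE [7]. Under A0–A2, the parallel guarantee of [17] therefore extends to any number of stages when the accuracy is given in binary. It does not extend to exact solution unless $\mathrm{PSPACE}=\mathrm{EXP}$, even in fixed dimension. With many stages, approximation already needs the full power of PSPACE when the subgradients are polynomially bounded. With a fixed number of stages and high accuracy, each stage accounts for one level of the counting hierarchy.

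Two cases remain open. For fixed $T$, (12) shows that exact solution is $\mathrm P^{\mathsf C_{T-1}}$-hard, but we do not prove a matching upper bound. We also do not know the smallest state dimension for which Theorem 6 holds.
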